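# A Short Proof, and a Correction, of the Sample Size Bound for Weighted Sampling Range Partition

Claude

*Autonomous unpublished manuscript*

**Abstract–** A distributed dataset can be range partitioned by drawing equally many samples from every site and weighting each sample by the size of its site. Vojnović, Xu and Zhou stated a sufficient sample size for this scheme, assuming that no key is too frequent. Their argument solves a large deviations optimization problem with two variables per site. Under the same assumption, we give a one-page proof that uses one elementary tail bound and one union bound. Their theorem needs a correction: the printed formula drops a factor present in their derivation, and we show that it is false for extremely small error probabilities. We prove the corrected theorem for every error probability, with a smaller logarithmic term and with their suppressed factor $1+O(\epsilon)$ made explicit as $1+\epsilon$. With the same factor, we prove the printed formula whenever the error probability is at least $mn^{3/4-\sqrt{k-1}}$, for $n$ items, $k$ sites and $m$ ranges. The order $\sqrt k$ of this exponent cannot be improved.

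## 1. INTRODUCTION

Parallel sorting starts by cutting the key domain into ranges, one for each machine. An overloaded range delays the whole job, so the cut points must be accurate, yet they must be found with little communication. The weighted sampling scheme of Vojnović, Xu and Zhou [11] finds them in one pass, even when the sites hold unequal and initially unknown amounts of data.

The setting is as follows. A dataset $\Omega$ of $n$ items with totally ordered keys is split into nonempty parts $\Omega_1,\ldots,\Omega_k$ of sizes $n_1,\ldots,n_k$, one for each site. Keys may repeat, but no key belongs to more than $\phi n$ items. We are given $m\ge2$ target fractions $p_1,\ldots,p_m$ that sum to one, and we write $\pi=\min_i p_i$. A partition into consecutive key ranges $R_1,\ldots,R_m$ is *$\epsilon$-accurate* if $|R_i|\le(1+\epsilon)p_in$ for all $i$. We want this with probability at least $1-\delta$, where $0<\delta\le 1$. As in [11], we assume throughout that

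$$\phi<\pi\epsilon .$$

All sample sizes in this paper are expressed through

$$T(\gamma,\ell)=\frac{2(1-\pi+\gamma)}{\pi\epsilon^2\,(1-\phi/(\pi\epsilon))^2}\cdot\ell .$$

The main theorem of [11], Theorem 2 there, asserts that $T(\alpha,\varrho)$ samples suffice, where

$$\alpha=\frac14\Big(k\sum_{j=1}^k\frac{n_j^2}{n^2}-1\Big),\qquad \varrho=\log(m/\delta)+k\log n .$$

By footnote 2 of that paper, a factor $1+O(\epsilon)$ is understood. We call $T(\alpha,\varrho)$ the *printed bound*.

The derivation in [11] leads to a different formula. Theorem 5 and the proof of Corollary 3 there give, to leading order in $\epsilon$, the error exponent

$$\frac{(\pi\epsilon-\phi)^2}{2\,(\pi(1-\pi)+\alpha)} .$$

This corresponds to $T(\alpha/\pi,\varrho)$ samples, which we call the *corrected bound*. We therefore ask:

> *Q) Is there a direct proof of the sample size guarantee, and which of the two bounds is true?*

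### 1.1 Summary of Our Results

**1) A Short Proof:** For every $\delta$, we prove that $1+\epsilon$ times the corrected bound suffices, even with $\log n$ in place of $k\log n$ (Theorem 1 and Corollary 1). The proof uses only the inequalities of Markov and Jensen and a union bound.

**2) The Printed Bound:** The same theorem shows that $1+\epsilon$ times the printed bound suffices whenever $\delta\ge mn^{3/4-\sqrt{k-1}}$ (Corollary 2).

**3) A Counterexample:** We do not prove the printed bound for every $\delta$, because that statement is false. For $\epsilon\le1/2$, any constant multiple of it fails on some input with $\delta=n^{-A\sqrt k}$, where $A$ depends only on $\epsilon$ and the multiple (Theorem 2).

### 1.2 Outline of the Paper

Section 2 describes the scheme and states the results. Section 3 compares the proof with earlier work, and Section 4 concludes. Appendix A contains the whole proof of the main theorem. Appendix B deals with the printed bound.

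## 2. WEIGHTED SAMPLING-BASED RANGE PARTITION

We first fix the details of the scheme, then state its guarantee, and then return to the printed bound. Logarithms are natural.

### 2.1 Weighted Sampling Approach

> **Weighted Sampling Scheme** [11], with $t=ks$ samples
>
> 1. SAMPLE: Independently of the other sites, each site draws $s$ of its items uniformly at random, with or without replacement.
> 2. MERGE: Each draw from site $j$ gets weight $n_j/(ns)$. For a set $I$ of items, $\mu(I)$ denotes the total weight of the draws that land in $I$.
> 3. PARTITION: Boundaries $-\infty=b_0\le b_1\le\cdots\le b_m=+\infty$ are chosen from $\mu$. Range $R_i$ consists of the items with keys in $(b_{i-1},b_i]$.

Since $\mu(R_i)=p_i$ cannot always be arranged, the last step needs a rounding rule. We treat two.

- **Tolerance rule.** Take any boundaries with $|\mu(R_i)-p_i|\le\phi$ for all $i$.
- **Quantile rule.** For $0<i<m$, let $b_i$ be the least key such that the items with keys at most $b_i$ have weight at least $p_1+\cdots+p_i$.

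The tolerance rule is the one analyzed in [11, Appendix B]. Some samples admit no such boundaries, so we also cover the quantile rule, which always defines a partition.

### 2.2 Sufficient Sample Size

DEFINITION 1 (IMBALANCE). *The relative size of site $j$ is $w_j=kn_j/n$. With $w_{\max}=\max_jw_j$, let*

$$\beta=\min\{\alpha/\pi,\ w_{\max}-1\}.$$

THEOREM 1. *Suppose that $\phi<\pi\epsilon$, and fix either rounding rule. If*

$$t\ge(1+\epsilon)\,T\big(\beta,\ \log(mn/\delta)\big),$$

*then, with probability at least $1-\delta$, every partition allowed by the rule is $\epsilon$-accurate.*

The proof is in Appendix A. An overloaded range contains a long run of consecutive items with small sample weight. Only $mn$ runs have to be examined, and each obeys the usual Chernoff bound with $t$ replaced by $t/(1-\pi+\beta)$.

Since $\beta\le\alpha/\pi$ and $\log(mn/\delta)\le\varrho$, the corrected form of [11, Theorem 2] is immediate.

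COROLLARY 1. *Suppose that $\phi<\pi\epsilon$. For every $\delta$, the conclusion of Theorem 1 holds if $t\ge(1+\epsilon)\,T(\alpha/\pi,\varrho)$.*

### 2.3 When is the Printed Bound Valid?

The saving of $(k-1)\log n$ in the logarithmic term pays for replacing $\beta$ by $\alpha$, provided that $\delta$ is not too small.

COROLLARY 2. *Suppose that $\phi<\pi\epsilon$ and*

$$(\beta-\alpha)\log(mn/\delta)\le(1-\pi+\alpha)(k-1)\log n. \tag{1}$$

*Then the conclusion of Theorem 1 holds if $t\ge(1+\epsilon)\,T(\alpha,\varrho)$. Condition (1) holds for every $\delta$ if $w_{\max}\le1+\alpha$. It holds for arbitrary site sizes if*

$$\delta\ge m\,n^{3/4-\sqrt{k-1}}. \tag{2}$$

The proof is in Appendix B.1. For fixed $k\ge2$, $m$ and $\delta$, condition (2) holds for all large $n$. In the production experiment of [11], where $n\approx6.2\cdot10^7$, $k=262$ and $m\approx620$, it covers every $\delta\ge10^{-100}$.

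The next theorem shows that a restriction of this kind is necessary.

THEOREM 2. *Let $C\ge1$, $0<\epsilon\le1/2$ and $A=100C/\epsilon^2$. Let $r\ge A$ be an integer, and put $k=r^2$, $m=2r$ and $p_i=1/m$. Let $n$ be a sufficiently large multiple of $4r(r+1)$, and put $\phi=1/n$ and $\delta=n^{-A\sqrt k}$. Then there are a dataset of $n$ distinct keys and a sample size $t\ge C\cdot T(\alpha,\varrho)$ for which, with probability greater than $\delta$, the scheme returns a partition that is not $\epsilon$-accurate. This holds under either rounding rule, with or without replacement.*

The proof is in Appendix B.2. Since $C$ is arbitrary, no factor $1+O(\epsilon)$ repairs the printed bound.

## 3. RELATED WORK

The closest work is [11], which contains the only earlier argument for this bound that we know. It sums over the possible contents of a range at all $k$ sites, which is the source of the term $k\log n$. It then minimizes a sum of Kullback–Leibler divergences over $2k$ variables. This takes Lagrange multipliers, four lemmas about the optimizer, an expansion for small $\epsilon$, and an induction to remove a threshold index. Our proof needs none of these steps. The two applications of Jensen's inequality in (4) and (5) below replace the optimization.

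Sample sizes for uniform sampling were studied by Chaudhuri, Motwani and Narasayya [3]. Passing from an overloaded range to an undersampled run of items is the classical way to analyze sample sort; see Blelloch et al. [1]. Harsh, Kale and Solomonik [5] and Yang, Harsh and Solomonik [12] reduce the sample size by using several rounds. Huang et al. [7] compute distributed quantiles by another sampling protocol. These results concern different schemes.

The tools behind our tail bound are also known. Bounding the second derivative of a log moment generating function is the textbook proof of Hoeffding's lemma [2, Chapter 2]. The comparison of sampling with and without replacement is due to Hoeffding [6], and the expansion by which we prove it follows Chvátal [4]. The variance bound $x(1-x)+\alpha$ appears in [11, Appendix B.3], where it supports only a normal approximation. A more general variance maximization for stratified samples appears in [8]. The observation we use is that this variance bound persists under exponential tilting, so it can be integrated to give a rigorous tail bound. For background on such bounds, see [9]. Appendix B.1 uses Samuelson's inequality [10], whose short proof we include.

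## 4. CONCLUSION

Under the assumption $\phi<\pi\epsilon$, the corrected sample size bound for weighted sampling follows from one tail bound applied to at most $mn$ runs of items. The printed bound follows as well under condition (1), but it is false in general. For large $k$, conditions on $\delta$ alone can guarantee it down to $\delta=n^{-\Theta(\sqrt k)}$ and no further. We have not determined the best constant in this exponent.

## APPENDIX

## A. WEIGHTED SAMPLING SCHEME

Write $\langle u_j\rangle=\frac1k\sum_{j=1}^ku_j$ for an average over sites, so that $\langle w_j\rangle=1$ and $\langle w_j^2\rangle=1+4\alpha$. Put $c=1-\pi+\beta>0$.

### A.1 A Tail Bound

LEMMA 1. *If $I$ is a fixed set of $qn$ items and $\pi\le a<q$, then*

$$\mathbf P[\mu(I)\le a]\le\exp\Big(-\frac{t\,(q-a)^2}{2cq}\Big).$$

PROOF. Let $q_j=|I\cap\Omega_j|/n_j$, and let $N_j$ count the draws at site $j$ that land in $I$. Then $q=\langle w_jq_j\rangle$ and $t\mu(I)=\sum_jw_jN_j$.

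With or without replacement, any $h$ specified draws at site $j$ all miss $I$ with probability at most $(1-q_j)^h$. So for $z\ge1$, the binomial theorem gives

$$\mathbf E\,z^{s-N_j}=\sum_{h=0}^s(z-1)^h\,\mathbf E\binom{s-N_j}{h}\le\big(1+(z-1)(1-q_j)\big)^s .$$

Divide by $z^s$, take $z=e^{\lambda w_j}$ with $\lambda\ge0$, and multiply over the independent sites. This yields

$$\mathbf E\,e^{-\lambda t\mu(I)}\le e^{tL(\lambda)},\qquad L(\lambda)=\big\langle\log(1-q_j+q_je^{-\lambda w_j})\big\rangle. \tag{3}$$

Let $x(\lambda)=-L'(\lambda)$. Then $x=\langle y_j\rangle$, where

$$y_j=\frac{w_jq_je^{-\lambda w_j}}{1-q_j+q_je^{-\lambda w_j}}\in[0,w_j],\qquad -y_j'=y_j(w_j-y_j).$$

Thus $x$ is nonincreasing and $x(0)=q$. Jensen's inequality bounds its rate of decrease in two ways:

$$-x'=\Big\langle\frac{w_j^2}4-\Big(y_j-\frac{w_j}2\Big)^2\Big\rangle\le\frac14+\alpha-\Big(x-\frac12\Big)^2=x(1-x)+\alpha, \tag{4}$$

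$$-x'=\langle w_jy_j\rangle-\langle y_j^2\rangle\le w_{\max}x-x^2=x(1-x)+(w_{\max}-1)x. \tag{5}$$

As long as $x\ge a$ we have $x\ge\pi$, so (4) and (5) give $-x'\le cx\le cq$. Hence $x$ cannot reach $a$ before $\lambda_*=(q-a)/(cq)$, and $x(\lambda)\ge q-cq\lambda$ on $[0,\lambda_*]$. Integrating from $L(0)=0$ gives $L(\lambda_*)\le-q\lambda_*+cq\lambda_*^2/2$. By Markov's inequality and (3),

$$\mathbf P[\mu(I)\le a]\le e^{t(\lambda_*a+L(\lambda_*))}\le\exp\Big(-\frac{t\,(q-a)^2}{2cq}\Big).\qquad\square$$

### A.2 Proof of Theorem 1

Sort the items by key, breaking ties in a fixed way. A *run* is a set of consecutive items. Put $g_i=\epsilon p_i-\phi>0$. Let $a_i=p_i+\phi$ under the tolerance rule and $a_i=p_i$ under the quantile rule.

Suppose that $|R_i|>(1+\epsilon)p_in$. Then some run of more than $(a_i+g_i)n$ items has weight at most $a_i$:

- Under the tolerance rule, $R_i$ is such a run.
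- Under the quantile rule, remove from $R_i$ the items with key $b_i$, of which there are at most $\phi n$. The keys below $b_i$ weigh at most $p_1+\cdots+p_i$, and the keys up to $b_{i-1}$ weigh at least $p_1+\cdots+p_{i-1}$. So the remaining run weighs at most $p_i$.

By shortening the run, we may take its length to be exactly $\lceil(a_i+g_i)n\rceil$.

For each $i$ there are at most $n$ runs of this length, and they do not depend on the sample. Apply Lemma 1 to each, with $a=a_i$ and $q\ge a_i+g_i$. Since $(q-a)^2/q$ increases in $q$ for $q\ge a$, and $a_i+g_i\le(1+\epsilon)p_i$,

$$\frac{(q-a_i)^2}{q}\ge\frac{g_i^2}{a_i+g_i}\ge\frac{p_i(\epsilon-\phi/p_i)^2}{1+\epsilon}\ge\frac{\pi(\epsilon-\phi/\pi)^2}{1+\epsilon}\ge\frac{2c}{t}\log\frac{mn}{\delta}.$$

The last step is the hypothesis on $t$. So each run has weight at most $a_i$ with probability at most $\delta/(mn)$. A union bound over the at most $mn$ runs finishes the proof. $\square$

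## B. THE PRINTED BOUND

### B.1 Proof of Corollary 2

Since $\varrho=\log(mn/\delta)+(k-1)\log n$, condition (1) says exactly that $T(\beta,\log(mn/\delta))\le T(\alpha,\varrho)$. Theorem 1 gives the first claim.

If $\beta\le\alpha$, and in particular if $w_{\max}\le1+\alpha$, then (1) is trivial. It remains to derive (1) from (2) when $d=\beta-\alpha>0$. In this case $\alpha>0$ and $K=k-1\ge1$.

The numbers $w_j-1$ sum to zero, and their squares sum to $4k\alpha$. Applying Cauchy–Schwarz to all but the largest of them gives

$$(w_{\max}-1)^2\le K\big(4k\alpha-(w_{\max}-1)^2\big).$$

Hence $\beta^2\le(w_{\max}-1)^2\le4K\alpha$. Also, $\beta\le\alpha/\pi$ gives $1-\pi\ge d/\beta$. Therefore

$$\frac{K(1-\pi+\alpha)}{d}\ge\frac K\beta+\frac{K\alpha}d\ge\frac\beta{4\alpha}+\frac{K\alpha}d=\frac14+\frac d{4\alpha}+\frac{K\alpha}d\ge\frac14+\sqrt K .$$

Condition (2) says that $\log(mn/\delta)\le(\frac14+\sqrt K)\log n$, so (1) follows. $\square$

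### B.2 Proof of Theorem 2

Give site 1 the smallest $n/r$ keys, and give each of the other $r^2-1$ sites $n/(r(r+1))$ keys. Then $4\alpha=(r-1)/(r+1)<1$.

For large $n$ we have $\phi\le\pi\epsilon/2$ and, since $A\le r$, also $\varrho\le3r^2\log n$. Using $1/\pi=2r$, we get

$$C\cdot T(\alpha,\varrho)\le\frac{C\cdot2\cdot\frac54\cdot2r\cdot4}{\epsilon^2}\cdot3r^2\log n=0.6\,Ar^3\log n .$$

Let $s$ be the least even integer with $s\ge0.6\,Ar\log n$. Then $t=r^2s\ge C\cdot T(\alpha,\varrho)$.

Let $E$ be the event that no item is drawn twice and that all $s$ draws at site 1 come from the top quarter of that site's keys. As $n\to\infty$ with $r$ fixed, we have $s^2/n\to0$, so $\mathbf P[E]=(1-o(1))\,4^{-s}$ in both sampling models. Since $\log4<3/2$, for large $n$,

$$\mathbf P[E]\ge\tfrac1{32}\,n^{-0.9Ar}>n^{-Ar}=\delta .$$

On $E$, the sample splits into $m$ ranges of weight exactly $1/m$. The first two hold $s/2$ draws each from site 1, and the other $2r-2$ hold $(r+1)s/2$ draws each from the remaining sites. So both rules return a partition.

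Under either rule $\mu(R_1)\ge\pi-\phi>0$, so $R_1$ contains the smallest sampled item. On $E$, that item lies above three quarters of the keys of site 1. Hence

$$|R_1|>\frac34\cdot\frac nr=\frac32\,p_1n\ge(1+\epsilon)p_1n,$$

and the partition is not $\epsilon$-accurate. $\square$
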